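# What a Coherent Model Reviser Believes: A Trichotomy for Priors on k'th Order Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian decision-maker (DM) models a stationary finite-state process as a Markov chain and keeps raising its order. If each new prior preserves his beliefs about the old parameters, he has committed himself to a prior on all stationary processes. I ask what kind of process that prior describes. Suppose that the revisions are unbiased and independent across histories, and that the k'th has variance of order $v_k$. First, I show that there are three cases. If $\sum kv_k<\infty$, the process is almost surely weak Bernoulli. If $\sum v_k<\infty=\sum kv_k$, it is isomorphic to an independent process, and yet every finite stretch of it is determined by the rest. If $\sum v_k=\infty$, its past determines its future. Second, for $v_k$ of order $k^{-\alpha}$ with $1<\alpha<2$, I show that the longest gap that can be filled in a record of length $n$ has order $n^{2-\alpha}$. Finally, I show that if $\sum v_k<\infty$, the DM expects to learn the process in Ornstein's metric however often he revises.

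*Key Words and Phrases:* model revision, random stationary process, Bernoulli process, bilateral determinism

## 1 Introduction

Let $M(k)$ be the set of stationary k'th-order Markov chains on a finite state space. Radner (2002) studies a boundedly rational DM who cannot write down a prior on chains of all orders. The DM holds a prior $\mu^k$ on $M(k)$, and from time to time extends it to a larger model. Radner shows that if revisions are rare enough, the DM grows confident that his posterior is near the truth.

Radner asks that each prior be consistent with its predecessor, but leaves the notion unspecified. I take it to mean that a revision does not alter the DM's beliefs about the probabilities of blocks of length $k+1$, which were the old parameters. I call this *coherence*. Coherent priors are the projections of a single prior on stationary processes, one that the DM never inspects. My question is: *what has he agreed to believe?*

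I consider rules under which each row of the transition matrix is split into rows for the longer histories. Different rows are split independently, and each new row equals the old one in expectation. The variance of the k'th split is of order $v_k$. Theorem 4 shows that two series, $\sum v_k$ and $\sum kv_k$, decide the nature of the process. In the intermediate case the DM is sure that the process is an invertible coding of independent trials, and also that it is an erasure-correcting code. Theorems 5 and 7 and Corollary 8 determine how long an erasure it corrects. Theorem 9 returns to Radner's problem and shows that, when $\sum v_k<\infty$ and distance is measured by Ornstein's $\bar d$, no restriction on the frequency of revision is needed.

The closest earlier work is that of Alexander and Kalikow (1992), who constructed random stationary processes by extending block probabilities one length at a time. For the uniform randomization, which is biased in my sense, they proved that the process almost surely has zero entropy and gives positive probability to every periodic sequence. The construction below is of their type, and the last case of Theorem 4 is a variant of their entropy theorem. I know of no earlier Bernoulli theorem, bilateral determinism theorem, or gap threshold for such processes. Von Rohrscheidt (2017) also parametrizes stationary processes by an inverse limit, but his prior is carried by chains of finite order. For independent observations, the corresponding priors go back to Kraft (1964).

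The two series are the analogues of the Szegő and strong Szegő conditions on the squared partial autocorrelations of a Gaussian sequence (see Bingham, 2012). The main difficulty here is the Bernoulli property. Bounds on entropy cannot supply it: a mixture of two independent processes can have positive entropy and finite information between past and future, and is not even ergodic. The criteria of Johansson, Öberg and Pollicott (2012) require conditional probabilities that are uniformly continuous in the past, at a suitable rate. Nothing of that kind is assumed here. Bernoulli processes that are not weak Bernoulli, or are bilaterally deterministic, were built by special constructions (Smorodinsky, 1971; Ornstein and Weiss, 1975). Here they occur with probability one under simple priors.

## 2 Preliminaries

The state space $I$ is finite, with at least two elements. I extend stationary processes to all integer dates, and write $X_\Lambda$ for the word read on a set of dates $\Lambda$. For a stationary process $p$, let $p(u)$ be the probability of the word $u$, with $p(\emptyset)=1$, and let $p(y\mid u)=p(uy)/p(u)$. Call $p$ *positive* if every word has positive probability. Let $p^k\in M(k)$ be the chain that agrees with $p$ on words of length $k+1$.

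For positive $p$, a word $w$, and $i,j\in I$, define
$$r_i(w)=\frac{p(iw)}{p(w)},\qquad c_j(w)=\frac{p(wj)}{p(w)},\qquad \rho(iwj)=\frac{p(iwj)\,p(w)}{p(iw)\,p(wj)}. \tag{1}$$
Call $w$ the *middle* of $iwj$. Since $p(j\mid iw)=p(j\mid w)\rho(iwj)$, the matrix $\rho_{ij}=\rho(iwj)$ describes how row $w$ is split. It satisfies
$$\sum_i r_i\rho_{ij}=1\ \text{ for all } j,\qquad \sum_j\rho_{ij}c_j=1\ \text{ for all } i. \tag{2}$$
Conversely, a positive one-letter law and positive matrices, chosen by induction on the length $|w|$ subject to (2), define a positive stationary process. Two telescoping identities follow from (1):
$$\frac{p(ixy)}{p(xy)}=\frac{p(ix)}{p(x)}\prod_{t=1}^{|y|}\rho(ixy_{[1,t]}), \tag{3}$$
$$\frac{p(uy)}{p(u)p(y)}=\prod_{u',y'}\rho(u'y'). \tag{4}$$
In (4), $u'$ runs over the nonempty suffixes of $u$ and $y'$ over the nonempty prefixes of $y$.

A *revision rule* consists of a prior $\mu^0$ on positive one-letter laws and, for each word $w$, a measurable function $\Phi_w(r,c,\xi)$ whose values are positive solutions of (2). Draw the one-letter law from $\mu^0$ and, independently, draw independent uniform variables $\xi_w$. Set
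$$\rho(iwj)=\Phi_w(r(w),c(w),\xi_w)_{ij}.$$
This defines a random positive process $p$. The DM's prior $\mu^k$ is the law of $p^k$. It involves only the $\xi_w$ with $|w|<k$, and these priors are coherent.

Throughout, I assume that there is a nonincreasing sequence $v_k\ge0$ such that the following hold for $\rho=\Phi_w(r,c,\xi)$, with $|w|=k$ and $r,c,i,j$ arbitrary. Expectations here are over $\xi$.

* **(A1)** $E\rho_{ij}=1$.
* **(A2)** $E\rho_{ij}^2\le1+v_k$ and $E[-\ln\rho_{ij}]\le v_k$.
* **(A3)** $E\sqrt{\rho_{ij}}\le1-\kappa(\epsilon)v_k$ whenever $r_i,c_j\in[\epsilon,1-\epsilon]$, where $\kappa(\epsilon)>0$ depends only on $\epsilon>0$.

Thus revisions are unbiased, and their variance is of order $v_k$.

**Example.** Let $\sigma_k\le1/8$ be positive and nonincreasing, let $\zeta_{ab}$ be independent fair signs, and put
$$\rho_{ij}=1+\sigma_k\sum_{a,b\in I}(1_{a=i}-r_a)\,\zeta_{ab}\,(1_{b=j}-c_b).$$
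Then (2) holds and $1/2\le\rho_{ij}\le3/2$. The variance of $\rho_{ij}$ lies between $\sigma_k^2(1-r_i)^2(1-c_j)^2$ and $4\sigma_k^2$. Hence the assumptions hold with $v_k=4\sigma_k^2$.

Radner's requirement of full support can also be met. Take $\mu^0$ with full support, and with probability $1/2$ replace the above draw by the following one. Draw $\rho'$ uniformly from the positive solutions of (2). Let $L$ be the largest of its entries and their reciprocals, and let $q=v_k/(4L^2)$. Take $\rho=\rho'$ with probability $q$, and $\rho=1-\frac{q}{1-q}(\rho'-1)$ otherwise. This draw satisfies (A1) and (A2), so the mixture satisfies all three assumptions.

I use the following notions from ergodic theory. Let $h(p)$ be the entropy rate. Let $\bar d_n$ be the least expected fraction of disagreements in a coupling of two laws on $I^n$, and let $\bar d=\lim\bar d_n$ for stationary processes. A process is

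* *Bernoulli* if it is isomorphic to an independent, identically distributed process;
* *weak Bernoulli* if the joint law of $X_{\le0}$ and $X_{>g}$ approaches the product of their laws in total variation as $g\to\infty$;
* *bilaterally deterministic* if each $X_{[1,g]}$ is a.s. a function of the remaining coordinates.

A positive process cannot have both of the last two properties, because the first of them makes $X_0$ nearly independent of $(X_{<-g},X_{>g})$. I need two published results (Ornstein, 1974; Shields, 1996, Ch. IV).

* **(F1)** Suppose that the mean $\bar d_n$-distance between the law of $X_{[1,n]}$ given $X_{\le0}$ and its unconditional law tends to zero along a subsequence. Then the process is Bernoulli. In particular, positive Markov chains are Bernoulli.
* **(F2)** A Bernoulli process $p$ is ergodic and has a trivial future tail. Moreover, if ergodic processes $q_n$ converge weak\* to $p$ and $h(q_n)\to h(p)$, then $\bar d(q_n,p)\to0$.

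From now on, $\mathbb P$ and $\mathbb E$ refer to drawing $p$ by the rule and then $X$ from $p$, while $E_p$ is expectation over $X$ alone. Put
$$V_k=\sum_{j\ge k}v_j,\qquad A(n)=\sum_{k<n}V_k .$$
If $\sum v_k<\infty$, then $V_k\to0$ and $A(n)=o(n)$.

**Proposition 1** *(a) $p(u)$ depends on $\xi_w$ only if $w$ is a subword of the middle of $u$. Also, $r(w)$ and $c(w)$ depend on $\xi_{w'}$ only if $w'$ is a proper subword of $w$.*

*(b) Let $w_1,\dots,w_m$ be distinct words, and let $G\ge0$ be a function of the draws that does not depend on any $\xi_{w_a}$. Let $f_a\ge0$ be a function of $(r(w_a),c(w_a),\xi_{w_a})$ whose integral in its last argument is always at most $b_a$. Then the integral of $G\prod f_a$ over $\xi_{w_1},\dots,\xi_{w_m}$ is at most $G\prod b_a$. Equality holds if the individual integrals always equal $b_a$.*

**Proof.** Part (a) follows from (1) by induction on length. For (b), integrate in order of decreasing length. By (a), the variable being integrated appears in only one of the remaining factors. ∎

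The next proposition bounds the cost of splicing two independent samples. The quantity estimated is the "lautum information" of Palomar and Verdú (2008).

**Proposition 2** *Given $p$, let $U\in I^k$ and $Y\in I^n$ be independent, each with law $p$. Then*
$$\mathbb E\ln^+\frac{p(U)p(Y)}{p(UY)}\le A(k)+1 .$$

**Proof.** Let $Z=p(UY)/(p(U)p(Y))$. Consider the factor in (4) with $|u'|=a$ and $|y'|=b$. Its middle $w$ has length $a+b-2$, so $p(u')p(y')$ does not depend on $\xi_w$. By (A2), the factor contributes at most $v_{a+b-2}$ to $\mathbb E[-\ln Z]$. Summing over $a\le k$ and $b\le n$ gives at most $A(k)$. Finally, $\mathbb E\ln^+Z\le\mathbb EZ=1$. ∎

**Proposition 3** *Suppose that $\sum v_k<\infty$, and let $\delta>0$.*

*(a) Almost surely, the conditional laws of $X_0$ under $p$ given $X_{>0}$, and given $X_{<0}$, charge every state. There is $\epsilon>0$ such that for each $n$, with probability at least $1-\delta$, all coordinates of $r(X_{[1,n]})$ and $c(X_{[1,n]})$ are at least $\epsilon$.*

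*(b) There are constants $\eta,D>0$ such that for each $n$, with probability at least $1-\delta$, the word $y=X_{[1,n]}$ satisfies*
$$p(y)\le De^{-\eta d}\,p(y_{(d,n]})\qquad\text{for all }0\le d\le n. \tag{5}$$

*(c) Almost surely, for all large $a$, no word of length at least $a/3$ occurs at two positions in $X_{[-a,a]}$.*

**Proof.** (a) Proposition 2 with $k=1$ gives
$$\mathbb E\big[p(i)\ln^+\!\big(p(i)/r_i(X_{[1,n]})\big)\big]\le V_0+1 .$$
By martingale convergence, $r_i(X_{[1,n]})$ tends to the conditional probability that $X_0=i$ given $X_{>0}$. By Fatou's Lemma the limit is a.s. positive, and hence so is the infimum over $n$. The assumptions are symmetric under time reversal, so the same argument and stationarity handle $c$.

(b) The sequence $\phi_t=-\ln p(X_t\mid X_{>t})$ is stationary and integrable, and it is strictly positive by (a). Let $S_d=\phi_1+\dots+\phi_d$. By the Ergodic Theorem, $S_d/d$ has a strictly positive limit a.s. Choose $\eta$ and $D_0$ so that, with probability at least $1-\delta/2$, $e^{-S_d}\le D_0e^{-2\eta d}$ for all $d$.

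Since $e^{-S_d}=p(X_{[1,d]}\mid X_{>d})$, the variable $W_d=e^{S_d}p(X_{[1,n]})/p(X_{(d,n]})$ has mean at most 1. By Markov's inequality, for a large $D_1$ not depending on $n$, with probability at least $1-\delta/2$ we have $W_d\le D_1e^{\eta d}$ for all $d\le n$. Take $D=D_0D_1$.

(c) By the Ergodic Theorem in both time directions, a.s. for large $a$ the sum of $\phi_t$ over every interval $\Lambda\subset[-a,a]$ of length $\lceil a/3\rceil$ exceeds $\sqrt a$. For $s\ge1$, the equation $X_\Lambda=X_{\Lambda+s}$ forces $X_\Lambda$ to be one particular word, determined by the coordinates to the right of $\Lambda$. So the probability that this equation holds and the sum exceeds $\sqrt a$ is at most $e^{-\sqrt a}$. There are $O(a^2)$ pairs $(\Lambda,s)$, and the Borel–Cantelli Lemma applies. ∎

## 3 The Beliefs of a Coherent Reviser

**Theorem 4** *Almost surely:*

1. *if $\sum kv_k<\infty$, then $p$ is Bernoulli and weak Bernoulli;*
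2. *if $\sum v_k<\infty$ and $\sum kv_k=\infty$, then $p$ is Bernoulli and bilaterally deterministic;*
3. *if $\sum v_k=\infty$, then $h(p)=0$.*

The three conclusions exclude one another, so each condition is necessary as well as sufficient. The proof rests on two results about a record with a gap at the dates $1,\dots,g$, and is completed in Section 3.3.

### 3.1 Long Gaps

For $f\in I^{n-g}$, let $1_f$ be the indicator of $\{X_{(g,n]}=f\}$, and put
$$\beta(g,n)=\mathbb E\sum_f\big|E_p[1_f\mid X_{\le0}]-p(f)\big| .$$

**Theorem 5** *Suppose that $\sum v_k<\infty$. Let $g=g(n)$ satisfy $A(n)/g\to0$ and, for some $\gamma>0$ and all large $n$, $n^\gamma\le g<n$. Then $\beta(g,n)\to0$.*

The idea is to find a date in the gap at which the process starts afresh. I use the splitting device of Athreya and Ney (1978) and Nummelin (1978) to cut the dependence on the recent past. The remote past still affects each individual continuation, but its effects cancel when the unobserved letters in the gap are summed out. This averaging resembles channel resolvability (Han and Verdú, 1993), and depends on the following lemma.

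Fix $u\in I^k$ with $k\ge1$. Say that $y$ is *fresh* for $u$ if $u$ occurs in $uy$ only as a prefix. Let $\mathcal H_u$ be generated by the one-letter law and by those $\xi_w$ for which $w$ does not contain $u$. If $y$ is fresh, the probability of every subword of $uy$ is $\mathcal H_u$-measurable, by Proposition 1(a). Let $\mathbb E_u$ be conditional expectation given $\mathcal H_u$ and the event $X_{(-k,0]}=u$. On that event put
$$Z(y)=p(y\mid X_{\le0})/p(y\mid u).$$

**Lemma 6** *Let $y,y'\in I^n$ be fresh for $u$, with longest common prefix of length $d$. Then*
$$\mathbb E_uZ(y)=1,\qquad \mathbb E_u[Z(y)Z(y')]\le\exp\min\{(d+1)V_k,\ A(n)\}.$$

**Proof.** For a word $x$ of length $m\ge k$ that ends in $u$, let $Z_x(y)=p(y\mid x)/p(y\mid u)$. By (3),
$$Z_{ix}(y)=Z_x(y)\prod_{t=1}^n\rho(ixy_{[1,t]}).$$
The middles of the new factors, for $y$ and $y'$, are the words $xy_{[1,t)}$ and $xy'_{[1,t)}$.

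Each of these words contains $u$, so its variable $\xi$ is not among the generators of $\mathcal H_u$. Each is too long to lie in the middle of $ix$. None lies in the middle of $xy$ or $xy'$, since an occurrence of $x$ at a positive shift would give an occurrence of $u$ in $uy$ or $uy'$ at the same shift. Thus $p(ix)Z_x(y)Z_x(y')$ does not depend on these variables.

The two lists of middles coincide exactly for $t\le e=\min(d+1,n)$. A shared middle contributes a factor $\rho_{ij}\rho_{ij'}$, whose mean is at most $1+v_{m+t-1}$ by (A2) and the Cauchy–Schwarz inequality. Every other factor has mean 1. By Proposition 1(b),
$$\mathbb E[p(ix)Z_{ix}(y)Z_{ix}(y')\mid\mathcal H_u]\le\mathbb E[p(ix)Z_x(y)Z_x(y')\mid\mathcal H_u]\prod_{t=1}^e(1+v_{m+t-1}).$$

Sum over $i$ and $x$, and iterate from $m=k$, where $Z_u=1$. For every finite length of past, the second moment is then at most $\exp\sum_{t=1}^eV_{k+t-1}$, which is at most the stated bound. The same computation with $y$ alone gives mean 1. Let the length of the past tend to infinity. The ratios converge a.s., and they are bounded by the $\mathcal H_u$-measurable quantities $1/p(y\mid u)$ and $1/p(y'\mid u)$, so the moments converge. ∎

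**Proof of Theorem 5.** Let $\lambda=g^{-1/2}$. Since $A(k)=o(k)$, one can choose $k=k(n)\le(\ln n)^2$ with
$$k/\ln n\to\infty,\qquad A(k)/\ln n\to0 .$$
Fix $K\ge1$ and let $m=\lceil K/\lambda\rceil$. Call the dates $k,2k,\dots,mk$ *checkpoints*. For large $n$ they are all at most $g/2$. At a checkpoint $t$, with $u=X_{(t-k,t]}$ and $y=X_{(t,n]}$, put
$$\pi_t=\min\Big\{1,\ \lambda\,\frac{p(u)p(y)}{p(uy)}\Big\}.$$
Let $N_t$ be the product of $1-\pi_{t'}$ over the checkpoints $t'>t$. For $t=0,k,\dots,mk$, it is a function of $X_{(t,n]}$ and of the probabilities of its subwords. Telescoping gives
$$1=N_0+\sum_t\pi_tN_t . \tag{6}$$
One may read $\pi_tN_t$ as the chance that the last fresh start occurs at $t$.

*Claim.* There are $\epsilon_n\to0$ such that, at every checkpoint,
$$\mathbb E\sum_f\big|E_p[\pi_tN_t1_f\mid X_{\le t}]-\lambda E_p[N_t1_f]\big|\le\lambda\epsilon_n . \tag{7}$$

To prove the claim, shift $t$ to the origin. Put $n'=n-t$ and $g'=g-t\ge g/2$. For $y\in I^{n'}$, write $N(y)$ for the value of $N_t$, and write $y\to f$ if $y$ ends in $f$. Fix $\delta>0$ and take $\eta,D$ from Proposition 3(b). Call $(u,y)$ *good* if $y$ is fresh for $u$, $p(y\mid u)\ge\lambda p(y)$, and $y$ satisfies (5) with $n'$ in place of $n$.

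Let $b_n$ be the probability that the pair is not good when $u$ and $y$ are drawn independently from $p$. Given $y$, each shift in $[1,n']$ is a recurrence of $u$ for just one word $u$. So $y$ fails to be fresh for at most $n$ words. Apply (5) to $u$ with $d=k$, and use Proposition 2 for the second condition. This gives
$$b_n\le(\delta+nDe^{-\eta k})+\frac{A(k)+1}{\ln(1/\lambda)}+\delta=2\delta+o(1).$$
Since $p(uy)\pi_t\le\lambda p(u)p(y)$, the pairs that are not good contribute at most $\lambda b_n$ to each of the two terms in (7).

For a good pair, $p(y\mid X_{\le0})\pi_t=\lambda p(y)Z(y)$. Hence the good pairs contribute $\lambda\Delta_f$ to the difference in (7), where
$$\Delta_f=\sum_{y\to f,\ (u,y)\text{ good}}p(y)N(y)\,(Z(y)-1).$$
The range of summation and the weights are $\mathcal H_u$-measurable, and $0\le N\le1$. For $d\le g'$, the good $y'\to f$ with a prescribed prefix of length $d$ have total probability at most $De^{-\eta d}p(f)$. This follows by summing (5) over the letters in $(d,g']$.

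Apply Lemma 6, using its first bound when $y\ne y'$ and its second when $y=y'$. The result is
$$\mathbb E_u\Delta_f^2\le D\,p(f)^2\,\omega_n,\qquad \omega_n=\sum_{d\ge0}e^{-\eta d}\big(e^{(d+1)V_k}-1\big)+e^{A(n)-\eta g/2}.$$
Here $\omega_n\to0$, because $V_k\to0$ and $A(n)=o(g)$. Therefore the left side of (7) is at most
$$\lambda\big(2b_n+\sqrt{D\omega_n}\big)\le\lambda(4\delta+o(1)),$$
uniformly in $t$. Since $\delta$ is arbitrary, the claim follows.

Now put $q(f)=\lambda\sum_tE_p[N_t1_f]$, which does not depend on $X$. Condition (7) down to $X_{\le0}$, sum over the checkpoints, and use (6):
$$\mathbb E\sum_f\big|E_p[(1-N_0)1_f\mid X_{\le0}]-q(f)\big|\le m\lambda\epsilon_n . \tag{8}$$
In particular, $\mathbb E\sum_fq(f)\le1+m\lambda\epsilon_n$. On the other hand $N_t\ge N_0$, so $\sum_fq(f)\ge m\lambda E_pN_0$. Hence $\mathbb EN_0\le1/K+\epsilon_n$, and (8) gives
$$\mathbb E\sum_f\big|E_p[1_f\mid X_{\le0}]-q(f)\big|\le1/K+(K+2)\epsilon_n .$$
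Averaging over the past for fixed $p$ gives the same bound for $\mathbb E\sum_f|p(f)-q(f)|$. Thus $\limsup\beta(g,n)\le2/K$, and $K$ is arbitrary. ∎

### 3.2 Short Gaps

Suppose that $p$ is known, and that $X$ is observed on $[-n,n]\setminus[1,g]$. Let $e(g,n)$ be the $\mathbb P$-probability that some incorrect filling of the gap is at least as likely as the correct one.

**Theorem 7** *Suppose that $\sum v_k<\infty$. Then $e(g,n)\to0$ as $n\to\infty$ in each of the following cases:*

*(a) $g$ is fixed and $\sum kv_k=\infty$;*

*(b) $1\le g=o(n^2v_{2n})$.*

**Proof.** I use Hellinger affinities, in the manner of Kakutani (1948). Let $\tau(iwj)\in(0,1]$ be the integral of $\sqrt{\rho(iwj)}$ over $\xi_w$. It is a function of $r(w)$ and $c(w)$.

Fix $n_0\ge3g$ and two distinct fillings of the gap. For a configuration on $[-n,n]\setminus[1,g]$, let $z$ and $z'$ be its two completions. Let $\chi_n$ be the indicator that, for every $a\in(n_0,n]$, the word $z_{(-a,0]}$ occurs in $z_{(-a,a]}$ and in $z'_{(-a,a]}$ only as a prefix. Put
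$$B_n(z)=\prod_{a=n_0+1}^n\ \prod_{b=g+1}^a\tau(z_{[-a,b]}),\qquad H_n=\mathbb E\sum\chi_n\frac{\sqrt{p(z)p(z')}}{B_n(z)},$$
where the sum is over configurations. I shall show that
$$H_n\le1\qquad\text{for all }n\ge n_0. \tag{9}$$

For $n=n_0$ this is the Cauchy–Schwarz inequality. For $n>n_0$, write $i=z_{-n}$. By (3),
$$p(z)=p(z_{(-n,n]})\;r_i(z_{(-n,g]})\prod_{b=g+1}^n\rho(z_{[-n,b]}),$$
and similarly for $z'$. The middles $z_{(-n,b)}$ and $z'_{(-n,b)}$ all cover the gap, so they are $2(n-g)$ distinct words. They are too long to affect $r(z_{(-n,g]})$ or $r(z'_{(-n,g]})$. They all begin with $z_{(-n,0]}$. So, when $\chi_n=1$, they do not affect $p(z_{(-n,n]})$, $p(z'_{(-n,n]})$ or $B_{n-1}$.

Apply Proposition 1(b) to these middles. The factors $\sqrt\rho/\tau$ belonging to $z$ integrate to 1, and the factors $\sqrt\rho$ belonging to $z'$ integrate to at most 1. Since $\chi_n\le\chi_{n-1}$,
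$$H_n\le\mathbb E\sum\frac{\chi_{n-1}}{B_{n-1}}\sqrt{p(z_{(-n,n]})\,p(z'_{(-n,n]})}\ \sqrt{r_i(z_{(-n,g]})\,r_i(z'_{(-n,g]})}.$$
Sum over $z_{-n}$ and then over $z_n$, using the Cauchy–Schwarz inequality each time. This gives $H_n\le H_{n-1}$, and proves (9).

Next, let
$$R=\sum_{a=n_0+1}^n\ \sum_{b=g+1}^av_{a+b-1}.$$
Fix $\delta>0$, take $\epsilon$ from Proposition 3(a), and let $\kappa=\kappa(\epsilon)$. By (A3), each inequality $\tau(X_{[-a,b]})\le\exp(-\kappa v_{a+b-1})$ fails with probability at most $\delta$. Apply Markov's inequality to the total weight of the failures. With probability at least $1-2\delta$, we get $B_n(X)\le e^{-\kappa R/2}$.

Let $G(n_0)$ be the event that the conclusion of Proposition 3(c) holds for all $a>n_0$. On this event, $\chi_n=1$ for $z=X_{[-n,n]}$ and every alternative $z'$. Indeed, an occurrence of $X_{(-a,0]}$ at a shift $s\ge1$ would give $X_t=X_{t+s}$ for all $t\in(-a,0]$ with $t+s\notin[1,g]$. These dates include an interval of length at least $(a-g)/2\ge a/3$.

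If $p(z')\ge p(z)$, then $p(z)\le\sqrt{p(z)p(z')}$. Summing (9) over pairs of fillings therefore gives
$$e(g,n)\le\mathbb P(G(n_0)^c)+2\delta+|I|^{2g}e^{-\kappa R/2}. \tag{10}$$

In case (a), fix $n_0$. The number of pairs with $a>n_0$, $g<b\le a$ and $a+b-1=k$ is asymptotic to $k/2$, so $R\to\infty$ as $n\to\infty$. Then let $n_0\to\infty$ and $\delta\to0$.

In case (b), $g=o(n)$, because $nv_n\to0$ for a summable nonincreasing sequence. Take $n_0=\lfloor n/2\rfloor$. Then $R\ge n^2v_{2n}/5$ for large $n$, so $R/g\to\infty$, and (10) again gives the result. ∎

For power laws, the two theorems meet.

**Corollary 8** *Let $v_k$ be of exact order $k^{-\alpha}$, with $1<\alpha<2$, and let $1\le g<n$. If $g/n^{2-\alpha}\to0$, the whole gap can be recovered with probability tending to one. If $g/n^{2-\alpha}\to\infty$, then $\beta(g,n)\to0$, and even $X_1$ cannot be recovered with error probability tending to zero.*

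**Proof.** Both $A(n)$ and $n^2v_{2n}$ have exact order $n^{2-\alpha}$, so Theorems 5 and 7 apply. For the last assertion, Theorem 5 shifted by one date shows that $X_{(g,n]}$ is asymptotically independent of $X_{\le1}$, given $p$. Hence any guess at $X_1$ errs with probability at least $1-\mathbb E\max_jp(j\mid X_{\le0})-o(1)$. The limit of this bound is positive by Proposition 3(a). ∎

### 3.3 Proof of Theorem 4

Suppose first that $\sum v_k<\infty$. Take $g=\lceil\sqrt{n(A(n)+1)}\,\rceil$. Then $g=o(n)$ and Theorem 5 applies. The distance in (F1), averaged over $p$, is at most $g/n+\beta(g,n)$, which tends to zero. Along a subsequence it therefore tends to zero for almost every $p$, and so $p$ is a.s. Bernoulli. If also $\sum kv_k=\infty$, Theorem 7(a), applied for every $g$, shows that $p$ is a.s. bilaterally deterministic. This proves part 2.

For the other parts, let
$$J_k=\sum_{|w|=k}p(w)\sum_{i,j}r_i(w)c_j(w)\,\rho(iwj)\ln\rho(iwj).$$
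This is the mutual information of $X_0$ and $X_{k+1}$ given $X_{[1,k]}$, and it equals $h(p^k)-h(p^{k+1})$. Since $\rho\ln\rho\le\rho(\rho-1)$, we have $\mathbb EJ_k\le v_k$.

By (4), the mutual information of $X_{\le0}$ and $X_{>0}$ is $\sum(k+1)J_k$. If $\sum kv_k<\infty$, this is a.s. finite. The law of the future given the past then has a density with respect to the law of the future. Since $p$ is Bernoulli, its future tail is trivial. By reverse martingale convergence, the density restricted to $X_{>g}$ tends to 1 in $L^1$. This proves part 1.

Now suppose that $\sum v_k=\infty$. Let $a_k$ be the probability that $r(X_{[1,k]})$ and $c(X_{[1,k]})$ each have a coordinate in $[\epsilon,1-\epsilon]$. Relative entropy dominates squared Hellinger distance, that is,
$$\sum_{i,j}r_ic_j\rho_{ij}\ln\rho_{ij}\ge2\sum_{i,j}r_ic_j(1-\sqrt{\rho_{ij}}).$$
By (A1) and (A3), $\mathbb EJ_k\ge2\epsilon^2\kappa(\epsilon)v_ka_k$. Since $\sum J_k\le\ln|I|$,
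$$\sum_kv_ka_k<\infty\qquad\text{for every }\epsilon>0. \tag{11}$$

Let $F$ be the event that the law of $X_0$ given $X_{>0}$ has a coordinate in $(\epsilon,1-\epsilon)$. Let $G_t$ be the corresponding event for the law of $X_t$ given $X_{<t}$. Martingale convergence and stationarity give $a_k\ge\mathbb P(F\cap G_{k+1})-o(1)$. Let $\mathcal I$ be the invariant sigma-field. By the Ergodic Theorem,
$$\liminf_n\frac1n\sum_{k<n}a_k\ge\mathbb E\big[p(F\mid\mathcal I)\,p(G_0\mid\mathcal I)\big]. \tag{12}$$

The chain rule in either direction shows that $-\frac1n\ln p(X_{[1,n]})$ converges in $L^1(p)$ to both
$$E_p[-\ln p(X_0\mid X_{<0})\mid\mathcal I]\quad\text{and}\quad E_p[-\ln p(X_0\mid X_{>0})\mid\mathcal I].$$
This is the Shannon–McMillan Theorem for stationary processes. The two limits are therefore equal, and their mean is $h(p)$. Wherever they are positive, both factors on the right of (12) are positive for small $\epsilon$.

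Hence, if $h(p)>0$ with positive probability, the right side of (12) is positive for some $\epsilon$. Since $v_k$ is nonincreasing with divergent sum, summation by parts then contradicts (11). This proves part 3. ∎

## 4 Model Revision at Any Speed

Let $\nu^k$ be the joint law of a parameter $\theta$ drawn from $\mu^k$ and observations drawn from $\theta$. Let $\psi^k_T$ be the posterior on $M(k)$ at date $T$. Radner's Theorem 10 says that, with high $\nu^k$-probability, $\psi^k_T$ is concentrated near $\theta$ once $T$ exceeds some date $t(k)$. There, distance is Euclidean, in a space whose dimension grows with $k$.

I use $\bar d$ instead. It is defined on all the models at once, and its topology is stronger than the weak\* topology. The waiting time can then be taken independent of $k$.

**Theorem 9** *Suppose that $\sum v_k<\infty$. Then, for every $\delta>0$,*
$$\lim_{T\to\infty}\ \sup_{k\ge0}\ E_{\nu^k}\,\psi^k_T\{\theta':\bar d(\theta',\theta)>\delta\}=0 .$$

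**Proof.** Let $\theta'$ be drawn from the posterior. Jointly with the data, it has the same law as $\theta$. So for any estimator $\hat\theta$, the expectation in question is at most twice the probability that $\bar d(\hat\theta,\theta)>\delta/2$. It suffices to make this probability small, uniformly in $k$.

Realize the parameter as $\theta=p^k$. By Theorem 4, $p$ is a.s. Bernoulli. Since $p^k\to p$ weak\* and $h(p^k)\to h(p)$, (F2) gives $\bar d(p^k,p)\to0$ a.s. Given $\epsilon>0$, choose $\ell$ so that
$$\mathbb P\Big(\sup_{k\ge\ell}\bar d(p^k,p^\ell)>\delta/4\Big)<\epsilon. \tag{13}$$

Fix a word $u$ of length $\ell+1$. Let $s(k,N)$ be the expected absolute difference, under $\nu^k$, between $p^k(u)$ and the frequency of $u$ in the first $N$ windows. Cutting the windows into groups of $n$ gives
$$s(k,N)\le s(k,n)+n/N .$$
For $k\ge n+\ell$, the quantity $s(k,n)$ is the same as if the data came from $p$. It is therefore small for large $n$, because $p$ is a.s. ergodic. For each of the finitely many smaller $k$, $s(k,N)\to0$ because $p^k$ is ergodic. Hence $\sup_ks(k,N)\to0$.

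Let $\hat\theta$ be the stationary chain of order $\ell$ whose rows are proportional to the observed transition counts plus one. Its parameters approach those of $p^{\min(k,\ell)}$ in probability, uniformly in $k$. Each of the finitely many chains $p^0,\dots,p^\ell$ is positive, and entropy is continuous on $M(\ell)$. By (F1) and (F2),
$$\bar d\big(\hat\theta,p^{\min(k,\ell)}\big)\to0$$
in probability, uniformly in $k$. Together with (13), this completes the proof. ∎

Coherence alone does not give this conclusion, even in the weak\* topology. Take $I=\{0,1\}$ and the uniform rule of Alexander and Kalikow, under which the all-zero sequence has a probability $a(p)$ that is a.s. positive. If $k\ge T$, the DM sees only zeros with probability at least $\mathbb Ea(p)$. His posterior law for $p(0)$ then dominates the fixed measure $\mathbb E[a(p);\,p(0)\in\cdot\,]$, which has full support. So it cannot concentrate.

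Two questions remain open. I do not know whether $p$ can be ergodic under (A1)–(A3) when $\sum v_k=\infty$. Nor do I know whether, for a specific rule, the transition in Corollary 8 occurs at a definite multiple of $n^{2-\alpha}$.
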